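\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Cor}{\mathsf{Cor}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\Ns}{\mathsf{N_{samp}}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\sq}{\mathsf{q}}
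\newcommand{\sD}{\mathsf{D}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large The secant estimator: a short proof of\\ structure learning from quantum Gibbs states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bergamaschi \cite{Ber26} recently proved that the interaction graph and the coefficients of a lattice Hamiltonian can be learned from its Gibbs state at any fixed temperature, in polynomial time and with nearly optimal sample complexity. We give a short, self-contained proof of this theorem at full strength.

The coefficients solve a well-conditioned linear system whose entries are dynamical two-point functions. We obtain these from static samples with the \textit{secant estimator}, which takes two guesses for the Hamiltonian and is exact as soon as either one is right. Its error is therefore bounded by the product of the errors of the guesses. This one bound yields both a warm start and an iteration which doubles the accuracy. The proof uses no Lindbladians, Fisher information or operator Fourier transforms.
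\end{abstract}

\section{Introduction}

A many-body system in thermal equilibrium carries a record of the interactions that govern it, and Hamiltonian learning asks how efficiently this record can be read. In \textit{parameter learning}, the interactions are listed in advance and only their strengths are unknown. In \textit{structure learning}, the learner is not even told which particles interact.

For classical spin systems both problems are well understood \cite{Bre15,KM17}. For non-commuting Hamiltonians at arbitrary temperature, parameter learning was solved in a sequence of works \cite{AAKS21,BLMT24,CAN25}, and structure learning on lattices by Bergamaschi \cite{Ber26}. His algorithm repeatedly enumerates local modifications of a guess, and tests whether the samples are stationary under the Gibbs sampler \cite{CKG23} of each candidate. The analysis goes through the Fisher information of that sampler.

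In this paper we prove the same theorem by linear regression. A guess serves only as a tool for measuring two-point functions, and the next guess is read off from a linear system.

\subsection{Hamiltonian learning from two-point functions}

\paragraph{Setup.} The unknown Hamiltonian is $H=\sum_P h_PP$, a sum of $\sk$-local Pauli strings on $n$ sites with $|h_P|\le1$. Its set of terms $\Gamma_H=\{P:h_P\neq0\}$ is unknown, but has bounded degree and volume growth of dimension $\sD$ (Definition~\ref{def:lattice}). We are given $\beta>0$ and copies of $\rho=e^{-\beta H}/\tr[e^{-\beta H}]$.

We measure time in units of $\beta$. Given a Hamiltonian $G$, every operator $Y$ is a finite sum of eigenvectors of $\beta[G,\cdot]$, called its Bohr components:
\begin{equation}
Y=\sum_{\nu\in\mathbb R} Y^G_\nu,\qquad \beta[G,Y^G_\nu]=\nu Y^G_\nu,\qquad Y_G(t):=e^{\ri\beta tG}Ye^{-\ri\beta tG}=\sum_\nu e^{\ri\nu t}Y^G_\nu .
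\end{equation}

\subsubsection{The secant estimator}

Let $\phi_0(\nu)=e^{-\nu^2}$ and $\phi_1(\nu)=\nu e^{-\nu^2}$. We will measure the \textit{correlators}
\begin{equation}\label{eq:cor}
\Cor_j[X,Y]:=\sum_\nu\phi_j(\nu)\tr\big[\rho X^\dagger Y^H_\nu\big],\qquad j\in\{0,1\}.
\end{equation}
Thus $\Cor_0$ is a Gaussian time average of $\tr[\rho X^\dagger Y_H(t)]$. Since $\phi_1(\nu)=\nu\phi_0(\nu)$, the correlators obey an equation of motion in which the coefficients appear linearly:
\begin{equation}\label{eq:motion}
\Cor_1[X,A]=\beta\sum_P h_P\,\Cor_0\big[X,[P,A]\big].
\end{equation}
The difficulty is that \eqref{eq:cor} refers to the dynamics of the unknown $H$. We replace it by two guesses, one for each operator.

\begin{definition}[The secant estimator]\label{def:secant}
Let $z\mapsto a_j(\mu,\nu)+b_j(\mu,\nu)z$ be the line through the points $(e^{-\mu},\phi_j(\mu))$ and $(e^{-\nu},\phi_j(\nu))$, extended by continuity to $\mu=\nu$. For Hamiltonians $K,G$, set
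\begin{equation}\label{eq:est}
\Est_j[X,Y;K,G]:=\sum_{\mu,\nu}\Big(a_j(\mu,\nu)\tr\big[\rho\,(X^K_\mu)^\dagger\, Y^G_\nu\big]+b_j(\mu,\nu)\tr\big[\rho\,Y^G_\nu\,(X^K_\mu)^\dagger\big]\Big).
\end{equation}
\end{definition}

This is the expectation in $\rho$ of an operator that the learner knows.

\begin{remark}[One correct guess suffices]
By the Kubo--Martin--Schwinger (KMS) condition, the second trace in \eqref{eq:est} is $e^{-\mu}$ times the first if $K=H$, and $e^{-\nu}$ times the first if $G=H$. In either case $\Est_j=\Cor_j$. By bilinearity, it will follow (Lemma~\ref{lem:product}) that
\begin{equation}\label{eq:informal}
|\Est_j-\Cor_j|\ \lesssim\ (\text{error of $K$ near $X$})\times(\text{error of $G$ near $Y$}).
\end{equation}
\end{remark}

\subsubsection{Structure learning of lattice Hamiltonians}

From \eqref{eq:motion} and \eqref{eq:informal} we derive the structure learning theorem \cite[Theorems 1.4 and 5.1]{Ber26}.

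\begin{theorem}[Structure learning, informal]
At any $\beta>0$, with high probability, one can find a Hamiltonian $G$ with $\Gamma_G\subseteq\Gamma_H$ and $\max_P|g_P-h_P|\le\eta$ from
\begin{equation}
\Ns=\frac{e^{\poly(\beta)}}{\beta^2\eta^2}\cdot\log^{\sD}\frac2\eta\cdot\log n
\end{equation}
copies of $\rho$, in time $n^{\poly(\beta)}\cdot\poly(\Ns)$.
\end{theorem}

\begin{remark}[Strength and scope]
The formal statement, Theorem~\ref{thm:main}, covers the same Hamiltonians as \cite{Ber26} with the same bounds, except that a factor $\log(n/\delta\eta)$ improves to $\log(n/\delta)$ at failure probability $\delta$. The separate results of \cite{Ber26} on metastable states are not treated here.
\end{remark}

\subsection{Discussion and related work}

\paragraph{Learning from thermal states.} At high temperature, optimal parameter learning is due to \cite{HKT24}, and structure learning to \cite{LTW26}. At all temperatures, Yang \cite{Yan26} sharpened the Fisher information method to $e^{O(\beta)}$ samples, and Wang, Ye and Chen \cite{WYC26} extended \cite{CAN25} to metastable inputs. Both assume that the interactions are known. To our knowledge, \cite{Ber26} contains the only previous proof of structure learning with these guarantees at all temperatures.

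\paragraph{Comparison with the original proof.} That proof imports the Lindbladian of \cite{CKG23} and its simulation, a formula for its Fisher information \cite{BCV25}, and a faithfulness lemma \cite{CAN25}. It then proves approximate convexity of the Fisher information, together with first- and second-order continuity bounds for the Lindbladian. Because every round searches over neighborhoods, it must also control the union of the true and guessed graphs, and split each test into a baseline and a correction.

Here the analysis consists of the product bound \eqref{eq:informal}, a positivity lemma, and one application of Duhamel's formula, all proved below. The outside inputs are the Lieb--Robinson bound, monotonicity of relative entropy, Hoeffding's inequality and Trotter simulation.

\paragraph{Ideas we borrow.} The closest relative of \eqref{eq:est} is the identifiability observable of Chen, Anshu and Nguyen \cite{CAN25}. It already combines the KMS condition with the Bohr frequencies of two trial Hamiltonians, and they use it in a min--max search. The scheme of doubling the accuracy is also theirs. What we add is an exact estimator of correlators, with no frequency cutoff, and the use of its product error to avoid searching in each round. From \cite{Ber26} we take thresholding, which keeps the guess inside $\Gamma_H$, and the device of switching patches off at random to measure strings that straddle them.

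In statistics, an estimator which is correct when either of two models is correct is called \textit{doubly robust} \cite{RRZ94,CCD18}; min--max model selection for such estimators appears in \cite{CT24}. Linear systems for the couplings have been built from static correlations \cite{BAL19}, and from dynamical correlations that are supplied as input \cite{PSA26}. Ours is in the spirit of score matching \cite{Hyv05,DL26,SJL26}. Lemma~\ref{lem:positive} is a variant of the local variance bounds in \cite{AAKS21,CAN25}, and its proof uses a standard count of nested commutators (see e.g.\ \cite{AKL16}). Lemma~\ref{lem:continuity} is a routine estimate, similar to \cite[Lemma B.2]{CAN25}.

\paragraph{Open questions.} Only the warm start needs time $n^{\poly(\beta)}$. Could a greedy search, as in \cite{Bre15}, remove $\beta$ from the exponent? Also, \eqref{eq:informal} uses the exact KMS condition. A version for metastable states would be a step towards learning structure from them.

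\subsection{Technical overview}

\paragraph{Correlators determine the coefficients.} Take $A$ in \eqref{eq:motion} to be a Pauli string on one site, and $X$ of the form $[P,A]$. The matrix of the resulting system is a Gram matrix for $\Cor_0$. It is well conditioned on sparse vectors, because $\Cor_0$ is bounded below on operators of constant support. This step uses no geometry, so it does not matter that the graph is unknown.

\paragraph{The warm start.} Tabulate $\Est_j[X,Y;K,G]$ as $K$ and $G$ range over a net of Hamiltonians with $\poly(\beta)$ terms. Some $K$ is nearly right around $X$, and some $G$ is nearly right around $Y$. By \eqref{eq:informal}, an entire row and an entire column of the table are close to $\Cor_j[X,Y]$. Hence so is its min--max value.

\paragraph{Doubling the accuracy.} Once we hold a guess $G$ with small error $\eta$, we take $K=G$. The estimator then has bias of order $\eta^2$, so regression returns a guess with error $\eta/2$. All the measurements in this round use the one known Hamiltonian $G$, and they are Hadamard tests run in parallel.

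\section*{Organization}

Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:secant} proves the product bound and positivity. Section~\ref{sec:learning} gives the algorithm and proves the theorem. Appendix~\ref{app:locality} proves the locality estimate.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} There are $n\ge2$ sites, each made of $\sq$ qubits. The support of an operator is a set of sites, and the weight of a Pauli string is the size of its support. Let $\CP$ be the set of non-identity Pauli strings of weight at most $\sk$. Let $\CP_i\subseteq\CP$ consist of those whose support contains the site $i$, and $\CA_i\subseteq\CP_i$ of those supported on $i$ alone.

The parameters $\sq,\sk$, and $\sd,\sD,\mathsf c$ below, are known constants on which $O(\cdot)$ may depend. We write $\poly(\beta)$ for a positive quantity bounded by $O((1+\beta)^{O(1)})$. The operator norm is $\|\cdot\|$.

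\subsection{Hamiltonians and Lieb--Robinson bounds}

A Hamiltonian is a sum $G=\sum_{P\in\CP}g_PP$ with $g_P\in[-1,1]$. Two sites are adjacent if some term in $\Gamma_G$ acts on both, and $\dist_G$ is the resulting graph distance, possibly infinite. The distance between two operators is that between their supports.

\begin{definition}\label{def:lattice}
A Hamiltonian has \textit{bounded degree} if at most $\sd$ terms act on each site. It is a \textit{lattice Hamiltonian} if, in addition, each ball of radius $r\ge1$ contains at most $\mathsf c\,r^{\sD}$ sites.
\end{definition}

Balls are counted in terms rather than sites in \cite[Definition 2.2]{Ber26}. Every $(\sd,\sD,\mathsf{c_{gr}})$ Hamiltonian in that sense is a lattice Hamiltonian in ours, with $\mathsf c=1+\sk\,\mathsf{c_{gr}}$. Deleting terms preserves both properties in Definition~\ref{def:lattice}.

\begin{lemma}[Lieb--Robinson bound \cite{LR72,HK06}]\label{lem:LR}
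There is a constant $v=O(1)$ such that, if $H$ has bounded degree and $W$ is supported in a set $S$, then for every Pauli string $P$ and $t\in\mathbb R$,
\begin{equation}
\|[P,W_H(t)]\|\le O(|S|)\cdot\|W\|\cdot e^{v\beta|t|-\dist_H(P,S)} .
\end{equation}
\end{lemma}

Put $\xi:=2+4v\beta$. The error of a guess $G$ near an operator $Y$ is
\begin{equation}
\Delta_Y(G,H):=\max_{P\in\CP}\ |g_P-h_P|\,e^{-\dist_H(P,Y)/\xi}\ \le\ 2 .
\end{equation}
To make certain Fourier integrals converge absolutely, we will use, in addition to $Y_G(t)$,
\begin{equation}\label{eq:tilde}
\widetilde Y_G(t):=\sum_\nu(4+\nu^2)e^{\ri\nu t}Y^G_\nu=\big(4Y+\beta^2[G,[G,Y]]\big)_G(t).
\end{equation}

\begin{lemma}[Continuity of the dynamics]\label{lem:continuity}
Let $H$ be any lattice Hamiltonian, let $G$ have bounded degree, and let $Y$ be a non-identity Pauli string of weight at most $3\sk$. For all $t\in\mathbb R$,
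\begin{equation}
\|Y_G(t)-Y_H(t)\|+\|\widetilde Y_G(t)-\widetilde Y_H(t)\|\le\beta\poly(\beta)\cdot e^{|t|/2}\cdot\Delta_Y(G,H).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:locality}. The graph of $G$ need not be related to that of $H$.

\subsection{The KMS condition}

\begin{lemma}\label{lem:kms}
If $\beta[H,X]=\omega X$ or $\beta[H,Y]=\omega Y$, then $\tr[\rho YX^\dagger]=e^{-\omega}\tr[\rho X^\dagger Y]$. Consequently, for all $X,Y$ and $\mu\neq\nu$, we have $\tr[\rho(X^H_\mu)^\dagger Y^H_\nu]=0$.
\end{lemma}

\begin{proof}
If $\beta[H,Z]=\omega Z$, then $\rho Z=e^{-\omega}Z\rho$ and $Z^\dagger\rho=e^{-\omega}\rho Z^\dagger$. The identity follows by cyclicity of the trace. For the pair $X^H_\mu,Y^H_\nu$ it holds with both $\omega=\mu$ and $\omega=\nu$, so the trace vanishes.
\end{proof}

\subsection{Pauli shadow tomography}

\begin{lemma}[Classical shadows \cite{HKP20}]\label{lem:shadows}
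Measure each qubit of one copy of a state $\sigma$ in an independent, uniformly random Pauli basis. For every operator $B$ on $m$ qubits, the outcomes give an unbiased estimate of $\tr[\sigma B]$, of modulus at most $12^m\|B\|$, computable in time $2^{O(m)}$.
\end{lemma}

\begin{proof}
For a Pauli string acting nontrivially on $m'\le m$ qubits, output $3^{m'}$ times the product of their outcomes if all $m'$ bases match the string, and zero otherwise. Expand $B$ in $4^m$ strings, whose coefficients have modulus at most $\|B\|$.
\end{proof}

By Hoeffding's inequality and a union bound, $O(V^2\zeta^{-2}\log(2L/\delta))$ independent repetitions estimate the means of $L$ random variables of modulus at most $V$, each to within $\zeta$, with probability $1-\delta$.

\section{The secant estimator and the correlators}\label{sec:secant}

This section proves the two properties of the Gibbs state on which the algorithm relies. Throughout, $H$ is a lattice Hamiltonian and $\beta>0$ is arbitrary.

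\begin{lemma}[The error is a product]\label{lem:product}
There is $1\le\Lambda\le\poly(\beta)$ such that, for all $X,Y\in\CP$, $j\in\{0,1\}$, and Hamiltonians $K,G$ of bounded degree,
\begin{equation}
\big|\Est_j[X,Y;K,G]-\Cor_j[X,Y]\big|\le\beta\Lambda\cdot\Delta_X(K,H)\cdot\Delta_Y(G,H).
\end{equation}
\end{lemma}

\begin{lemma}[Positivity]\label{lem:positive}
Every operator $X$ supported on at most $2\sd\sk$ sites satisfies
\begin{equation}
\Cor_0[X,X]\ge e^{-\poly(\beta)}\|X\|^2 .
\end{equation}
\end{lemma}

\subsection{The error is a product (proof of Lemma~\ref{lem:product})}

We drop the index $j$, and first express the estimator through real-time evolutions.

\begin{lemma}[The estimator in the time domain]\label{lem:time}
There are universal functions $\hat a,\hat b$ on $\mathbb R^2$, of modulus $O(e^{-|s|-|t|})$, such that for all $X,Y\in\CP$ and all $K,G$,
\begin{equation}\label{eq:time}
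\Est[X,Y;K,G]=\iint\Big(\hat a(s,t)\tr\big[\rho\widetilde X_K(s)\widetilde Y_G(t)\big]+\hat b(s,t)\tr\big[\rho\widetilde Y_G(t)\widetilde X_K(s)\big]\Big)\rd s\,\rd t .
\end{equation}
\end{lemma}

\begin{proof}
The coefficients of the secant line are
\begin{equation}
a(\mu,\nu)=\frac{e^\mu\phi(\mu)-e^\nu\phi(\nu)}{e^\mu-e^\nu},\qquad b(\mu,\nu)=\frac{\phi(\mu)-\phi(\nu)}{e^{-\mu}-e^{-\nu}} .
\end{equation}
Each is a divided difference $\frac{F(z)-F(z')}{z-z'}=\int_0^1F'(uz+(1-u)z')\,\rd u$, with $F(z)=z\phi(\log z)$ for $a$ and $F(z)=\phi(-\log z)$ for $b$. The derivatives are $F'(e^\omega)=\phi(\omega)+\phi'(\omega)$ and $F'(e^{-\omega})=-e^\omega\phi'(\omega)$ respectively. By Gaussian decay, both are bounded on the convex sector $|\arg z|<3/2$. Hence $a$ and $b$ are holomorphic and bounded for $|\im\mu|,|\im\nu|<3/2$. Define
\begin{equation}\label{eq:kernel}
\hat a(s,t):=\frac1{4\pi^2}\iint\frac{a(\mu,\nu)\,e^{\ri\mu s-\ri\nu t}}{(4+\mu^2)(4+\nu^2)}\,\rd\mu\,\rd\nu ,
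\end{equation}
and $\hat b$ likewise. Shifting the contours to $\im\mu=\operatorname{sgn}s$ and $\im\nu=-\operatorname{sgn}t$ gives the stated decay. By Fourier inversion,
\begin{equation}
a(\mu,\nu)=\iint\hat a(s,t)\cdot(4+\mu^2)e^{-\ri\mu s}\cdot(4+\nu^2)e^{\ri\nu t}\,\rd s\,\rd t ,
\end{equation}
and likewise for $b$. Insert this in \eqref{eq:est}, and sum over $\mu,\nu$ using \eqref{eq:tilde} and $\widetilde X_K(s)^\dagger=\widetilde X_K(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Abbreviate $E(K,G)=\Est[X,Y;K,G]$. By definition, $a+be^{-\nu}=\phi(\nu)$ and $a+be^{-\mu}=\phi(\mu)$. So Lemma~\ref{lem:kms} gives
\begin{equation}
E(K,H)=\sum_\nu\phi(\nu)\tr\big[\rho X^\dagger Y^H_\nu\big],\qquad E(H,G)=\sum_\mu\phi(\mu)\tr\big[\rho(X^H_\mu)^\dagger Y\big].
\end{equation}
The first sum is $\Cor[X,Y]$. So is the second, by the orthogonality in Lemma~\ref{lem:kms}. Therefore
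\begin{equation}
E(K,G)-\Cor[X,Y]=E(K,G)-E(H,G)-E(K,H)+E(H,H).
\end{equation}
Formula \eqref{eq:time} is bilinear in $\widetilde X_K$ and $\widetilde Y_G$, so the right side is that formula evaluated on $\widetilde X_K-\widetilde X_H$ and $\widetilde Y_G-\widetilde Y_H$. By Lemma~\ref{lem:continuity}, its modulus is at most
\[
\beta^2\poly(\beta)\cdot\Delta_X(K,H)\,\Delta_Y(G,H)\iint e^{-(|s|+|t|)/2}\,\rd s\,\rd t .\qedhere
\]
\end{proof}

\subsection{Positivity (proof of Lemma~\ref{lem:positive})}

\begin{proof}
Assume $\|X\|=1$, and let $S$ be the support of $X$. By Lemma~\ref{lem:kms}, the weights
\begin{equation}
p(\nu):=\tr[\rho X^\dagger X^H_\nu]=\tr[\rho(X^H_\nu)^\dagger X^H_\nu]
\end{equation}
are nonnegative, and $\Cor_0[X,X]=\sum_\nu e^{-\nu^2}p(\nu)$. We bound their total from below and their tail from above.

\medskip\noindent\textbf{The total weight.} Let $H'$ be $H$ with the terms that meet $S$ deleted, and let $\rho'$ be its Gibbs state. As $\|H-H'\|\le\sd|S|$, the two log-partition functions differ by at most $\beta\sd|S|$, so $\|\log\rho'-\log\rho\|\le2\beta\sd|S|$. The marginal $\rho'_S$ is maximally mixed, of dimension $m=2^{\sq|S|}=O(1)$. Relative entropy does not increase under partial trace \cite{Lin75}, so the eigenvalues $\lambda_1,\dots,\lambda_m$ of $\rho_S$ satisfy
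\begin{equation}
\frac1m\sum_{u=1}^m\log\frac1{\lambda_u}-\log m=D(\rho'_S\|\rho_S)\le D(\rho'\|\rho)\le2\beta\sd|S| .
\end{equation}
Every summand is nonnegative, so every eigenvalue is at least some $\lambda=e^{-O(1+\beta)}$. Hence $\sum_\nu p(\nu)=\tr[\rho_SX^\dagger X]\ge\lambda$.

\medskip\noindent\textbf{The tail.} A nested commutator of $X$ with at most $l$ terms of $H$ acts on at most $|S|+l\sk$ sites, so it commutes with all but $\sd(|S|+l\sk)$ terms. Thus
\begin{equation}
\sum_\nu\nu^lp(\nu)=\beta^l\tr\big[\rho X^\dagger\underbrace{[H,\cdots[H}_{l},X]\cdots]\big]\le(\Omega/2)^l,\qquad\Omega:=4\beta\sd(|S|+l\sk).
\end{equation}
Choose an even $l=O(1+\beta)$ with $2^{-l}\le\lambda/2$. By Markov's inequality, the frequencies $|\nu|>\Omega$ carry weight at most $\lambda/2$. We conclude that $\Cor_0[X,X]\ge e^{-\Omega^2}\lambda/2=e^{-\poly(\beta)}$.
\end{proof}

\section{Learning Hamiltonian structure from Gibbs states}\label{sec:learning}

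We now prove the formal version of the theorem.

\begin{theorem}[Structure learning from Gibbs states]\label{thm:main}
Let $\beta>0$ and $\eta,\delta\in(0,1)$, and let $H$ be an unknown lattice Hamiltonian on $n$ sites. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a Hamiltonian $G$ with $\Gamma_G\subseteq\Gamma_H$ and $\max_{P\in\CP}|g_P-h_P|\le\eta$. It uses at most
\begin{equation}
\Ns=\frac{e^{\poly(\beta)}}{\beta^2\eta^2}\cdot\log^{\sD}\frac2\eta\cdot\log\frac n\delta
\end{equation}
copies of $\rho$, and $n^{\poly(\beta)}\cdot\poly(\Ns)$ quantum and classical time.
\end{theorem}

\subsection{The algorithm}

Fix a site $i$. For $P,Q\in\CP_i$, define
\begin{equation}\label{eq:system}
M_{PQ}:=\re\sum_{A\in\CA_i}\Cor_0\big[[P,A],[Q,A]\big],\qquad y_P:=\frac1\beta\re\sum_{A\in\CA_i}\Cor_1\big[[P,A],A\big].
\end{equation}
When working at site $i$, we restrict all coefficient vectors to $\CP_i$. Then \eqref{eq:motion} gives $Mh=y$.

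Each commutator $[Q,A]$ is either zero, or $\pm2\ri$ times a Pauli string with the same support as $Q$. So $M$ and $y$ are determined by the table of values $\Cor_j[X,Y]$ with $X,Y\in\CP$. The algorithm maintains an estimate of this table, and $\widehat M,\hat y$ denote \eqref{eq:system} computed from that estimate. Given a guess $G$, high accuracy will be needed only for $Y$ in
\begin{equation}
\CY_G:=\{Y\in\CP:\ \text{the support of $Y$ is a single site, or the support of a term of $G$}\}.
\end{equation}
There are two parameters: $\eps=e^{-\poly(\beta)}$, fixed in Lemma~\ref{lem:round}, and $\eta_*:=\eps/(2\Lambda)$.

\begin{algorithm}[H]
\caption{Structure learning by regression}\label{alg:main}
\begin{algorithmic}[1]
\State Fill the table with estimates of all $\Cor_j[X,Y]$, to within $\beta\eps\eta_*$ (Lemma~\ref{lem:warm}).
\State Set $G\gets0$ and $T\gets\lceil\log_2(1/\eta)\rceil$.
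\For{$r=0,\dots,T-1$, with $\eta_r:=2^{-r}$}
\State Abort if $G$ is not a lattice Hamiltonian.
\If{$\eta_r<\eta_*$}
\State Estimate $\Est_j[X,Y;G,G]$ to within $\beta\eps\eta_r/2$ for all $j$, $X\in\CP$, $Y\in\CY_G$ (Lemma~\ref{lem:parallel}).
\State Overwrite the corresponding entries of the table.
\EndIf
\For{each site $i$}
\State Let $x^{(i)}$ minimize $\|\widehat Mx-\hat y\|_\infty$ over all $\sd$-sparse $x\in\mathbb R^{\CP_i}$ with $\|x-g\|_\infty\le\eta_r$.
\EndFor
\State For each $P\in\CP$, with $i$ its first site, set $g_P\gets\operatorname{sgn}(x^{(i)}_P)\cdot\max\{|x^{(i)}_P|-\eta_r/4,\,0\}$.
\EndFor
\State \Return $G$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}

Call $G$ \textit{$\eta$-good} if $|g_P|\le|h_P|$ and $|g_P-h_P|\le\eta$ for every $P$. Such a guess has $\Gamma_G\subseteq\Gamma_H$, so it is a lattice Hamiltonian. The initial guess $G=0$ is $1$-good.

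\begin{lemma}[Correctness of a single round]\label{lem:round}
There is a choice of $\eps=e^{-\poly(\beta)}$ with the following property. If round $r$ starts with an $\eta_r$-good guess, and all estimates up to and including this round meet their tolerances, then it ends with an $\eta_{r+1}$-good guess.
\end{lemma}

\begin{proof}
We argue by induction on $r$, so the guesses in all earlier rounds were good as well.

\medskip\noindent\textbf{Accuracy of the table.} The entries with $Y\in\CY_G$ are within $\beta\eps\eta_r$ of the true correlators. If $\eta_r\ge\eta_*$, this is guaranteed by the warm start. If $\eta_r<\eta_*$, then by Lemma~\ref{lem:product} their error is at most $\beta\eps\eta_r/2+\beta\Lambda\eta_r^2\le\beta\eps\eta_r$. Every other entry was written by the warm start or in an earlier round, so it has error at most $\beta\eps$.

\medskip\noindent\textbf{Conditioning.} Fix a site $i$. Let $u\in\mathbb R^{\CP_i}$ be $2\sd$-sparse, and put $U=\sum_Pu_PP$. Choose $P$ with $|u_P|=\|u\|_\infty$, and $A\in\CA_i$ anticommuting with $P$. Then $[U,A]$ has a Pauli coefficient of modulus $2\|u\|_\infty$, so its norm is at least that large. By Lemma~\ref{lem:positive},
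\begin{equation}
2\sd\,\|u\|_\infty\|Mu\|_\infty\ge u^{\mathsf T}Mu=\sum_{A'\in\CA_i}\Cor_0\big[[U,A'],[U,A']\big]\ge e^{-\poly(\beta)}\|u\|_\infty^2 .
\end{equation}
Thus $\|u\|_\infty\le e^{\poly(\beta)}\|Mu\|_\infty$.

\medskip\noindent\textbf{Regression.} Since $y=Mh$, every feasible $x$ satisfies
\begin{equation}
(\widehat Mx-\hat y)-M(x-h)=(\widehat M-M)(x-g)+(\widehat M-M)g-(\hat y-y).
\end{equation}
In the first term on the right, the matrix has entries $O(\beta\eps)$, and $x-g$ is $2\sd$-sparse with entries at most $\eta_r$. The other two terms involve only table entries with $Y\in\CY_G$, and $\|g\|_1\le\sd$. So the right side has sup norm at most some $\theta=O((1+\beta)\eps\eta_r)$.

The vector $h$ is feasible, so the minimum of $\|\widehat Mx-\hat y\|_\infty$ is at most $\theta$. Hence $\|M(x^{(i)}-h)\|_\infty\le2\theta$. The conditioning bound gives $\|x^{(i)}-h\|_\infty\le e^{\poly(\beta)}\eps\eta_r$, and we fix $\eps$ so that this is at most $\eta_r/4$.

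Finally, shrinking $x^{(i)}_P$ towards zero by $\eta_r/4$ gives a number of modulus at most $|h_P|$, which is within $\eta_r/2$ of $h_P$.
\end{proof}

\subsection{Sample and time complexity}

It remains to supply the two measurement routines.

\begin{lemma}[The warm start]\label{lem:warm}
Let $\zeta=e^{-\poly(\beta)}$. With probability $1-\delta$, all $\Cor_j[X,Y]$ with $X,Y\in\CP$ can be estimated to within $\beta\zeta$ from $N=e^{\poly(\beta)}\beta^{-2}\log(n/\delta)$ copies of $\rho$, in time $n^{\poly(\beta)}\poly(N)$.
\end{lemma}

\begin{lemma}[Parallel measurement of the estimator]\label{lem:parallel}
Let $G$ be a known lattice Hamiltonian and $\zeta\in(0,1)$. With probability $1-\delta$, all $\Est_j[X,Y;G,G]$ with $X\in\CP$ and $Y\in\CY_G$ can be estimated to within $\beta\zeta$ from
\begin{equation}
N=\frac{\poly(\beta)}{\beta^2\zeta^2}\cdot\log^{\sD}\frac2\zeta\cdot\log\frac n\delta
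\end{equation}
copies of $\rho$, in time $\poly(n,\beta,N)$.
\end{lemma}

These two lemmas complete the proof of the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Allow failure probability $\delta/2$ in the warm start, and $2^{r-T-1}\delta$ in round $r$, using fresh copies each time. With probability at least $1-\delta$, all estimates meet their tolerances. In that event, Lemma~\ref{lem:round} shows that the algorithm does not abort and that its output is $2^{-T}$-good, where $2^{-T}\le\eta$. The number of copies is at most
\begin{equation}
\frac{e^{\poly(\beta)}}{\beta^2}\sum_{r=0}^{T-1}4^r(1+r)^{\sD}\Big(\log\frac n\delta+T-r\Big)\le\frac{e^{\poly(\beta)}}{\beta^2}\cdot4^T\,T^{\sD}\log\frac n\delta ,
\end{equation}
which is the stated bound. Each regression is solved by trying all $n^{O(1)}$ supports of size at most $\sd$, and solving a linear program with at most $\sd+1$ variables for each. The remaining running time is given by the two lemmas.
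\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
\textbf{The net.} Put $\kappa=\zeta/(8\Lambda)$ and $\ell=\xi\log(1/\kappa)$. For $Y\in\CP$, form $H^{(Y)}$ from $H$ by deleting the terms at distance more than $\ell$ from $Y$, and rounding the other coefficients towards zero to multiples of $\kappa$. Then $\Delta_Y(H^{(Y)},H)\le\kappa$, and $H^{(Y)}$ has at most $w=O(\ell^{\sD})=\poly(\beta)$ terms. So it lies in the known set $\CN$ of all bounded-degree Hamiltonians with at most $w$ terms and with coefficients in $\kappa\mathbb Z$. This set has size $n^{\poly(\beta)}$.

For $K,G\in\CN$, formula \eqref{eq:time} writes $\Est_j[X,Y;K,G]$ as the expectation of an operator of norm $\poly(\beta)$ on $O(w)$ qubits. This operator can be computed from \eqref{eq:est} by diagonalizing $K$ and $G$ on those qubits. By Lemma~\ref{lem:shadows}, all $n^{\poly(\beta)}$ such expectations can be estimated to within $\beta\zeta/4$ with the stated resources.

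\medskip\noindent\textbf{The min--max value.} Fix $j,X,Y$. Write $\widehat E(K,G)$ for these estimates, and $C=\Cor_j[X,Y]$. If $K=H^{(X)}$ or $G=H^{(Y)}$, then Lemma~\ref{lem:product} gives $|\widehat E(K,G)-C|\le2\beta\Lambda\kappa+\beta\zeta/4=\beta\zeta/2$. Moreover,
\begin{equation}
\min_{G\in\CN}\re\widehat E(H^{(X)},G)\ \le\ \min_{G\in\CN}\max_{K\in\CN}\re\widehat E(K,G)\ \le\ \max_{K\in\CN}\re\widehat E(K,H^{(Y)}).
\end{equation}
The two outer quantities are within $\beta\zeta/2$ of $\re C$. Hence so is the middle one, which we can compute. The imaginary part is estimated in the same way.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parallel}]
All distances in this proof are those of $G$.

\medskip\noindent\textbf{Reduction to Pauli strings.} For $Y\in\CP$, the operator $4Y+\beta^2[G,[G,Y]]$ in \eqref{eq:tilde} is a combination of $O(1)$ non-identity Pauli strings of weight at most $3\sk$, with coefficients $O(1+\beta^2)$. Let $\CQ$ be the set of strings that arise from $Y\in\CY_G$. Their supports have diameter at most $5$, so only $O(1)$ of them act on each site.

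The two traces in \eqref{eq:time} are complex conjugates. It therefore suffices to estimate, to within $\beta\zeta'$ where $\zeta'=\zeta/\poly(\beta)$, the $n^{O(1)}$ numbers
\begin{equation}\label{eq:target}
\iint f(s,t)\tr\big[\rho P_G(s)Q_G(t)\big]\rd s\,\rd t=\iint f(s,t)\tr\big[\rho_sP\,Q_G(t-s)\big]\rd s\,\rd t .
\end{equation}
Here $P$ is any string of weight at most $3\sk$, $Q\in\CQ$, the function $f$ is $\hat a_j$ or the conjugate of $\hat b_j$, and $\rho_s:=e^{-\ri\beta sG}\rho\,e^{\ri\beta sG}$.

\medskip\noindent\textbf{Truncation and coloring.} Let $U_Q(t)$ be the evolution of $Q$ under only those terms of $G$ within distance $R$ of $Q$. It is a unitary, supported on the set $S_Q$ of sites within distance $R+1$ of $Q$. Apply Lemma~\ref{lem:continuity} to $G$ and its truncation. Since $|f|=O(e^{-|s|-|t|})$, replacing $Q_G$ by $U_Q$ changes \eqref{eq:target} by at most $\beta\poly(\beta)e^{-R/\xi}$. This is at most $\beta\zeta'/3$ for a suitable $R=\poly(\beta)\log(2/\zeta)$.

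Each $S_Q$ meets $O(R^{\sD})$ others. So greedy coloring splits $\CQ$ into $O(R^{\sD})$ classes, within each of which the sets $S_Q$ are disjoint.

\medskip\noindent\textbf{Hadamard tests.} Fix a class, and run the following experiment on one copy of $\rho$. Draw $(s,t)$ with density $\frac14e^{-|s|-|t|}$, and evolve the copy to $\rho_s$. For each $Q$ in the class, prepare an ancilla qubit in $|+\rangle$ and apply $U_Q(t-s)$ controlled on it. Measure the resulting state $\sigma$, ancillas included, as in Lemma~\ref{lem:shadows}.

Now fix $P$, and fix $Q$ in the class. At most $3\sk$ other members $Q'$ of the class have $S_{Q'}$ meeting the support of $P$. With $Q'$ ranging over these, and subscripts labeling the ancillas, define
\begin{equation}
B:=P\otimes2|0\rangle\langle1|_Q\otimes\bigotimes_{Q'}2|0\rangle\langle0|_{Q'} .
\end{equation}
The controlled unitaries act on disjoint registers. Those not belonging to $Q$ or to some $Q'$ commute with $B$, and drop out of its expectation. Each factor $2|0\rangle\langle0|_{Q'}$ selects the branch in which $U_{Q'}$ was not applied. What remains is an ordinary Hadamard test:
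\begin{equation}
\tr[\sigma B]=\tr\big[\rho_sP\,U_Q(t-s)\big].
\end{equation}
The operator $B$ has norm $O(1)$ and acts on $O(1)$ qubits. Multiply its shadow estimate by $4e^{|s|+|t|}f(s,t)=O(1)$. The result is a random variable of modulus $O(1)$, whose mean is the truncated form of \eqref{eq:target}. So $O((\beta\zeta')^{-2}\log(n/\delta))$ copies per class estimate all of these means to within $\beta\zeta'/3$. Summing over the classes gives $N$.

\medskip\noindent\textbf{Time complexity.} The last third of the error budget covers implementation. We discard times larger than $O(\log(2+1/\beta\zeta'))$, evaluate the explicit integral \eqref{eq:kernel} by quadrature, and simulate the evolutions under $G$ and its truncations by the Trotter formula \cite{Llo96}. Each of these needs only precision of order $\beta\zeta'$, and takes time polynomial in $n$, $\beta$ and $1/\beta\zeta'$.
\end{proof}

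\appendix

\section{Locality of the dynamics}\label{app:locality}

\begin{proof}[Proof of Lemma~\ref{lem:continuity}]
Write $\Delta=\Delta_Y(G,H)$ and $r_P=\dist_H(P,Y)$. Let $W$ be either $Y$ or $4Y+\beta^2[H,[H,Y]]$. In both cases $\|W\|\le\poly(\beta)$, and $W$ is supported on $O(1)$ sites within $H$-distance $2$ of $Y$. Combine Lemma~\ref{lem:LR} with the trivial bound $2\|W\|$. Since $\min\{1,z\}\le z^{2/\xi}$ and $2v\beta/\xi\le1/2$,
\begin{equation}
\|[P,W_H(u)]\|\le\poly(\beta)\min\{1,e^{v\beta|u|-r_P}\}\le\poly(\beta)\,e^{|u|/2}e^{-2r_P/\xi}.
\end{equation}
There are $O((1+r)^{\sD})$ sites within $H$-distance $r$ of $Y$, and at most $2\sd$ terms of $G-H$ act on each. Also $|g_P-h_P|e^{-r_P/\xi}\le\Delta$. Summing over the terms gives
\begin{equation}
\|[G-H,W_H(u)]\|\le\poly(\beta)\,e^{|u|/2}\Delta\sum_{r\ge0}(1+r)^{\sD}e^{-r/\xi}\le\poly(\beta)\,e^{|u|/2}\Delta .
\end{equation}
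By Duhamel's formula,
\begin{equation}\label{eq:duhamel}
\|W_G(t)-W_H(t)\|=\beta\,\bigg\|\int_0^t\big([G-H,W_H(u)]\big)_G(t-u)\,\rd u\bigg\|\le\beta\poly(\beta)\,e^{|t|/2}\Delta .
\end{equation}
For $W=Y$, this bounds the first term in the lemma. For the other choice of $W$, we have $W_H(t)=\widetilde Y_H(t)$, while
\begin{equation}
\|\widetilde Y_G(t)-W_G(t)\|=\beta^2\,\big\|[G,[G-H,Y]]+[G-H,[H,Y]]\big\|=O(\beta^2\Delta).
\end{equation}
Indeed, by bounded degree these double commutators expand into $O(1)$ nonzero terms, and each carries a factor $g_P-h_P$ with $r_P\le1$. Adding this to \eqref{eq:duhamel} bounds the second term.
\end{proof}

\end{document}
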